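# The Logarithm in the Memorization Capacity of Two-Layer ReLU Networks: A Sharp Threshold under Weight and Margin Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent regime, a two-layer network with $N$ neurons in $d$ dimensions interpolates about $Nd$ labels. For the full nonlinear class, with weights bounded by $L$ and margin $\delta$, Montanari and Zhong proved that at most $O(Nd\log(Ld/\delta))$ random binary labels can be stored. We ask whether this logarithm is real.

For ReLU networks on Gaussian inputs it is, and we determine the capacity to first order:

$$
(1+o(1))\;\frac{Nd}{9}\,\log_2\frac{NL^4}{\delta^2}.
$$

This holds when $d\gg N$, the two are polynomially related, and $NL^4/\delta^2=N^{\theta+o(1)}$ with $0<\theta\le 1$. In particular, it holds for constant $L$ and $\delta$. Above capacity, we also determine the largest fraction of labels that can be fitted.

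The lower bound uses a superposition code in which each symbol consists of three nearly parallel neurons. The upper bound rests on an anisotropic noise stability theorem, valid for every network in the class.

## 1 Introduction

Counting parameters is the usual way to predict when a model can interpolate. For linearized networks the prediction is accurate. Montanari and Zhong [MZ22] showed that the neural tangent (NT) model of a two-layer network fits $n$ arbitrary labels once $Nd$ exceeds $n$ by a polylogarithmic factor.

A real weight can hold more than one bit, so a nonlinear network might do better on binary labels. To limit this gain, [MZ22, Section 3.5] considers the class

$$
\mathcal F^{N,L}_{\rm NN}=\Big\{f(x)=\sum_{k=1}^N b_k\,\sigma(\langle w_k,x\rangle):\ \|b\|\le L\sqrt N,\ \ \max_k\|w_k\|\le L\Big\}.
$$

The inputs are $x_i\sim\mathsf N(0,I_d)$ and the labels $y_i$ are independent uniform signs. That paper proves that achieving $y_if(x_i)>\delta$ on a fixed fraction $p>1/2$ of the samples forces $n\le CNd\log(Ld/\delta)$. The gap between the two results suggests three questions.

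**Q1.** Can a network with bounded weights and a fixed margin store an unbounded number of random labels per parameter?

**Q2.** If so, what is the correct argument of the logarithm, and what is the constant?

**Q3.** When there are too many labels, what fraction of them can still be fitted?

We answer these questions for $\sigma(t)=\max(t,0)$, in the regime of Assumption 3.1 below. The results depend on $L$ and $\delta$ through the single quantity $\mathsf s=NL^4/\delta^2$.

**Memorization threshold.** All labels can be fitted with margin $\delta$ if $n\le(\frac19-\varepsilon)Nd\log_2\mathsf s$. They cannot if $n\ge(\frac19+\varepsilon)Nd\log_2\mathsf s$.

**Accuracy above the threshold.** The best achievable fraction $p$ satisfies $n(1-\mathsf h(p))\approx\frac19Nd\log_2\mathsf s$, where $\mathsf h$ is the binary entropy. The network class thus behaves like an optimal lossy code with $\frac19Nd\log_2\mathsf s$ bits.

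**Noise stability.** The confident predictions of any network in the class survive a Gaussian perturbation of the input whose covariance has a large determinant. Roughly, only $N/3$ directions need to be known precisely, although the neurons may span $N$.

Section 2 explains the constant informally, and Section 3 states the theorems. Sections 4 and 5 discuss earlier work and lazy training. Section 6 collects tools, and Sections 7 and 8 contain the proofs.

## 2 An illustration

This section is heuristic and is not used in the proofs. Three neurons form a narrow bump:

$$
\sigma(t+\epsilon u)+\sigma(t-\epsilon u)-2\sigma(t)=(\epsilon|u|-|t|)_+ . \tag{1}
$$

Let $t=\langle w,x\rangle$, and let $u$ be another Gaussian coordinate. The bump has variance of order $\epsilon^3$, and it decorrelates once $w$ turns by an angle much larger than $\epsilon$. Choosing $w$ therefore stores about $d\log_2(1/\epsilon)$ bits.

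A network contains $N/3$ bumps, with total variance of order $NL^4\epsilon^3$. This must exceed $\delta^2$, which gives $\epsilon\approx\mathsf s^{-1/3}$ and a total of $\frac19Nd\log_2\mathsf s$ bits. The difficulty is to show that all these bits can be used, and that no other arrangement of neurons does better.

## 3 Main results

### 3.1 Notations

We write $\log$ for the natural logarithm and $\mathsf h$ for the binary entropy in bits. The letter $Z$ denotes a standard Gaussian variable or vector, independent of everything else. Constants $C,c>0$ may change between lines. An event holds *with high probability* (w.h.p.) if its probability tends to one. A quantity is *negligible* if it is at most $Ce^{-c\log^2N}$.

### 3.2 Definitions and assumptions

Throughout, $\sigma$ is the ReLU, $x_i\sim\mathsf N(0,I_d)$ and $y_i\sim{\rm Unif}\{\pm1\}$, all independent. We rescale the margin to one and set

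$$
{\rm Acc}(f)=\frac1n\,\#\{i\le n:\ y_if(x_i)>1\},\qquad \Lambda=NL^2/\delta .
$$

Thus $\mathsf s=\Lambda^2/N$. Our upper bound holds for a larger class, which allows biases:

$$
\mathcal G^{N,\Lambda}=\Big\{\sum_{k=1}^Nb_k\sigma(\langle w_k,x\rangle-c_k):\ \sum_k|b_k|\,(\|w_k\|+|c_k|)\le\Lambda\Big\}.
$$

Our constructions lie in the smaller class $\mathcal G_0^{N,\Lambda}$, defined by $c_k=0$ and $|b_k|\|w_k\|\le\Lambda/N$ for every $k$. By homogeneity and Cauchy–Schwarz,

$$
\mathcal G_0^{N,\Lambda}\ \subseteq\ \delta^{-1}\mathcal F_{\rm NN}^{N,L}\ \subseteq\ \mathcal G^{N,\Lambda}. \tag{2}
$$

**Assumption 3.1.** We have $N\to\infty$, $d/N\to\infty$ and $\log d=O(\log N)$. Further, for constants $\theta\in(0,1]$ and $\alpha\in(0,\infty)$,

$$
\Lambda^2/N=N^{\theta+o(1)},\qquad \frac{n}{Nd\log_2N}\to\alpha .
$$

### 3.3 Memorization capacity

We first state the case of constant $L$ and $\delta$, in which $\theta=1$.

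**Corollary 3.1.** *Fix $L,\delta>0$ and let Assumption 3.1 hold. If $\alpha<1/9$, then w.h.p. some $f\in\mathcal F^{N,L}_{\rm NN}$ has $y_if(x_i)>\delta$ for all $i\le n$. If $\alpha>1/9$, then w.h.p. no such $f$ exists.*

This follows from (2) and the next theorem.

**Theorem 3.2.** *Let Assumption 3.1 hold, and define $p_*\in(1/2,1]$ by*

$$
1-\mathsf h(p_*)=\min\Big\{1,\ \frac{\theta}{9\alpha}\Big\}.
$$

*(a) For $p>p_*$, w.h.p. every $f\in\mathcal G^{N,\Lambda}$ has ${\rm Acc}(f)<p$.*

*(b) For $p<p_*$, w.h.p. some $f\in\mathcal G_0^{N,\Lambda}$ has ${\rm Acc}(f)\ge p$.*

*(c) If $\alpha<\theta/9$, then w.h.p. some $f\in\mathcal G_0^{N,\Lambda}$ has ${\rm Acc}(f)=1$.*

**Remark 3.1.** Capacity is monotone in $\Lambda$. Hence the bound of [MZ22] has the right order for every $\theta>0$, including $\theta>1$. When $\Lambda\le N^{1/2+o(1)}$, the capacity is $o(Nd\log N)$.

### 3.4 Noise stability

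Part (a) rests on a statement about individual networks, in which the data play no role.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Fix $\nu\in(0,1)$, let $N\ge N_0(\nu)$, and let $\sqrt N\le\Lambda\le N^{1+\nu}$. For every $F\in\mathcal G^{N,\Lambda}$ with input space $\mathbb R^N$, there is a matrix $0\prec\Sigma\preceq I_N$ such that*

$$
\log\det\Sigma^{-1}\le\frac{2N}{9}\log\frac{\Lambda^2}{N}+C\nu N\log N \tag{3}
$$

*and, for $\xi\sim\mathsf N(0,I_N)$ and $\xi'=(I-\Sigma)^{1/2}\xi+\Sigma^{1/2}Z$,*

$$
\mathbb P\big(|F(\xi)|\ge\tfrac12,\ F(\xi)F(\xi')\le0\big)\le N^{-\nu/2}. \tag{4}
$$

The directions of the neurons are arbitrary. They may be linearly dependent or clustered at many scales.

## 4 Related work

The capacity of a single neuron goes back to Cover [Cov65] and, with a margin, to Gardner [Gar88]. Baum's construction [Bau88] and its ReLU version [BELM20] store $\Omega(Nd)$ labels without controlling the weights. Bubeck et al. [BELM20] also give constructions with small weights, and Daniely [Dan20] memorizes $Nd/\log^4d$ Gaussian points with one gradient step. For generic real labels, a dimension count limits exact interpolation to $O(Nd)$ points [MT24]. None of these results stores more than a constant number of labels per parameter.

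A factor $\log N$ appears in VC dimension bounds [BH89, BHLM19], and Sakurai [Sak93] showed that it is needed for two-layer threshold networks. Such lower bounds use specially designed inputs. Recent width and depth bounds [YY26] concern deep networks on separated data. We know of no published result that determines the capacity of the class in [MZ22], even up to constants.

In statistical physics, replica calculations predict about $\sqrt{\log N}$ labels per weight for committee machines with sign activations [MZe95]. For ReLU activations they predict a bounded number, in both tree-like [BMZ19, ZP21] and fully connected [NO24] architectures. Those models fix the output weights and the neuron norms, so they differ from ours. Our logarithm comes from groups of almost identical neurons, which a tree architecture cannot contain.

Several ingredients of the proofs are borrowed:

- Lemma 6.1 uses the martingale embedding method of Eldan, Mikulincer and Zhai [EMZ20].
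- Passing from stability under perturbation to a capacity bound is a PAC-Bayes argument, as in [NBS18].
- The codebook in Section 8 has the structure of a sparse superposition code [JB12]. Such codes are known to be optimal for Gaussian lossy compression [VT17].
- The final correction step is a Hebbian rule of the kind used in [Dan20].

## 5 Connections with lazy training

The additional capacity is unavailable to the NT model. If its weights are drawn independently of the labels, that model is a linear space of dimension at most $Nd$. By Sauer's lemma it produces at most $(en/Nd)^{Nd}=e^{o(n)}$ classifications of the sample, under Assumption 3.1. Hoeffding's inequality and a union bound then limit its accuracy to $1/2+o(1)$.

Thus, for $\alpha<\theta/9$, the nonlinear class fits every label with a margin, while the NT model performs at chance on the training set.

Lazy training is usually enforced by giving unit-norm neurons the coefficients $\pm A/\sqrt N$, with a large output scale $A$. This corresponds to $\Lambda=A\sqrt N$. For $N^{c}\le A\le\sqrt N$, Theorem 3.2 shows that the same weight budget can store $\frac29Nd\log_2A$ labels.

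## 6 Technical background

Let $H_m$ be the orthonormal Hermite polynomials. For $g$ in Gaussian $L^2$, let $g_m$ be its component of degree $m$, and put

$$
\tau_g(D)=\sum_{m\ge D}\|g_m\|^2 .
$$

We use the following standard facts; see [BGL14] for background.

(i) For unit vectors $v,v'$, we have $\mathbb E[H_m(\langle v,Z\rangle)H_m(\langle v',Z\rangle)]=\langle v,v'\rangle^m$.

(ii) The squared coefficients of $H_m(\langle v,\cdot\rangle)$ in the product Hermite basis form the multinomial law with $m$ trials and probabilities $(v_j^2)_j$.

(iii) If $g$ is $1$-Lipschitz, then ${\rm Var}\,g(Z)\le1$.

(iv) Let $\ell>0$ satisfy $\mathbb E\ell(Z)=1$, and put $\ell_q(t)=\mathbb E\,\ell(t+\sqrt{1-q}\,Z)$ for $q\in[0,1]$. The logarithmic Sobolev inequality gives
$$
\mathbb E[(\ell_q\log\ell_q)(\sqrt q\,Z)]\le q\,\mathbb E[(\ell\log\ell)(Z)].
$$

The first lemma says that a network with no heavy direction is nearly Gaussian, however much its neurons cancel.

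**Lemma 6.1.** *Let $F(\xi)=F_0+\sum_{k\le N}\beta_k\sigma(\langle v_k,\xi\rangle-c_k)$, where $\|v_k\|=1$ and $\sum_k|\beta_k|v_kv_k^\top\preceq\lambda I$. Then $F(Z)$ can be coupled with a Gaussian $G$ of the same mean and variance so that*

$$
\mathbb E(F(Z)-G)^2\le4\lambda^2(1+2\log N).
$$

*Proof.* Let $B_t$ be a standard Brownian motion and set $g_t(\xi)=\mathbb E\nabla F(\xi+\sqrt{1-t}\,Z)$. By Itô's formula and Lévy's characterization, there is a scalar Brownian motion $\bar B$ with

$$
F(B_1)-\mathbb EF=\int_0^1\langle g_t(B_t),dB_t\rangle=\int_0^1\|g_t(B_t)\|\,d\bar B_t .
$$

The Jacobian of $g_t$ has the form $\sum_k\beta_ks_kv_kv_k^\top$ with $0\le s_k\le(1-t)^{-1/2}$. So $g_t$ is $\lambda(1-t)^{-1/2}$-Lipschitz. Also $\|g_t\|\le\sum_k|\beta_k|\le N\lambda$. By (iii),

$$
\int_0^1{\rm Var}\|g_t(B_t)\|\,dt\le\lambda^2\int_0^1\min\{N^2,(1-t)^{-1}\}\,dt=\lambda^2(1+2\log N).
$$

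The left side is the squared $L^2$ distance from $F(B_1)$ to the Gaussian $\mathbb EF+\int_0^1\mathbb E\|g_t(B_t)\|\,d\bar B_t$. Rescaling this Gaussian to match variances at most doubles the distance. ∎

The second lemma expresses the fact that two neurons cannot form a bump: their Hermite tail decays at every scale.

**Lemma 6.2.** *The following hold with absolute constants.*

*(a) If $g(t)=\sigma(t-c)$, then $\tau_g(D)\le CD^{-3/2}$ for all $c\in\mathbb R$ and $D\ge2$.*

*(b) Let $g(\xi)=\sum_{j=1,2}\beta_j\sigma(\langle v_j,\xi\rangle-c_j)$, with $\|v_j\|=1$ and $|c_j|\le c_*$, where $c_*\ge1$. Then*

$$
\tau_g(RD)\le CR^{-1/2}\,\tau_g(D)\qquad\text{for all }R\ge1,\ D\ge2c_*^2 .
$$

*Proof.* For $u\in(0,1)$, put $\rho=1-u$ and $S(u)=\sum_{m\ge2}m(m-1)\rho^{m-2}\|g_m\|^2$. For $m\ge D\ge2$,

$$
\int_0^{1/D}m(m-1)u(1-u)^{m-2}du=\mathbb P({\rm Bin}(m,1/D)\ge2)\ge c .
$$

Therefore

$$
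\tau_g(D)\le C\int_0^{1/D}u\,S(u)\,du. \tag{5}
$$

The function $S$ is the second $\rho$-derivative of $\mathbb E[g(\xi)g(\xi')]$ for $\rho$-correlated Gaussians. Gaussian integration by parts gives

$$
S(u)=\sum_{j,l}\beta_j\beta_l\langle v_j,v_l\rangle^2\,\varphi_{\rho\langle v_j,v_l\rangle}(c_j,c_l),
$$

where $\varphi_r$ is the standard bivariate normal density with correlation $r$. In case (a), $S(u)\le u^{-1/2}$, and (5) proves the claim.

For (b), we may assume $q=\langle v_1,v_2\rangle\ge0$, because $\sigma(-t)-\sigma(t)$ is linear. Set $a_j(u)=\beta_j\exp(-c_j^2/(2+2\rho))$. The formula for $S$ becomes

$$
2\pi\sqrt{1-\rho^2}\,S(u)=e^{-\Theta}(a_1+a_2)^2+(1-e^{-\Theta})(a_1^2+a_2^2), \tag{6}
$$

where

$$
\begin{aligned}
\Theta={}&2\log\frac1q+\frac12\log\frac{1-\rho^2q^2}{1-\rho^2}\\
&+\frac{(c_1+c_2)^2}{4}\Big(\frac1{1+\rho q}-\frac1{1+\rho}\Big)+\frac{(c_1-c_2)^2}{4}\Big(\frac1{1-\rho q}-\frac1{1+\rho}\Big).
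\end{aligned}
$$

All four terms are nonnegative. The right side of (6) is comparable to $(a_1+a_2)^2+(a_1^2+a_2^2)\min(1,\Theta)$.

Let $u\le1/(2c_*^2)$ and $\Delta^2=1-q+(c_1-c_2)^2$. We claim that $\min(1,\Theta)\asymp\min(1,\Delta^2/u)$.

- If $1-q\ge u$, the second term of $\Theta$ is bounded below by a positive constant.
- If $1-q<u$, the second term is $\asymp(1-q)/u$, the first and third are $O((1-q)/u)$, and the fourth is $\asymp(c_1-c_2)^2/u$.

Next, $a_j(u)=a_j(0)\exp(-c_j^2u/(8-4u))$. The two exponential factors are of order one, and they differ by at most $u|c_1^2-c_2^2|\le C\min(1,\Delta\sqrt u)$. Hence

$$
S(u)\asymp u^{-1/2}\Big[(a_1(0)+a_2(0))^2+(a_1(0)^2+a_2(0)^2)\min(1,\Delta^2/u)\Big].
$$

In particular,

$$
c\,(u/u')^{1/2}S(u)\le S(u')\le C\,(u/u')^{3/2}S(u)\qquad\text{for }u'\le u\le1/(2c_*^2). \tag{7}
$$

The upper bound in (7) and (5) give $\tau_g(RD)\le CR^{-1/2}D^{-2}S(1/D)$. For $\Gamma\ge1$, use the lower bound in (7) and split the series defining $S$ at $m=D$:

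$$
c\,\Gamma^{1/2}S(1/D)\le S(1/(\Gamma D))\le4S(1/D)+C\Gamma^2D^2\tau_g(D).
$$

A large constant $\Gamma$ yields $S(1/D)\le CD^2\tau_g(D)$, which completes the proof. ∎

## 7 Noise stability and the upper bound: Proof of Theorems 3.3 and 3.2(a)

### 7.1 Proof of Theorem 3.3

Set

$$
K=N^\nu,\qquad R=K^{16},\qquad\lambda=K\Lambda/N\le K^2,\qquad D_*=(R^{1/2}\lambda\Lambda)^{2/3}=K^6(\Lambda^2/N)^{2/3}.
$$

**Step 1: Removing heavy directions.** For a subspace $E\subseteq\mathbb R^N$, let $w_k^\perp$ be the projection of $w_k$ on $E^\perp$. Choose $E$ to minimize

$$
\lambda\dim E+2\sum_k|b_k|\,\|w_k^\perp\| .
$$

Comparison with $E=\{0\}$ gives $\dim E\le2N/K$. From now on we index only the neurons with $w_k^\perp\ne0$, and write $v_k=w_k^\perp/\|w_k^\perp\|$ and $\beta_k=b_k\|w_k^\perp\|$.

Adding a unit vector $e\perp E$ to $E$ reduces $\|w_k^\perp\|$ by at least $\|w_k^\perp\|\langle v_k,e\rangle^2/2$. Minimality gives the first of the bounds

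$$
\sum_k|\beta_k|v_kv_k^\top\preceq\lambda I,\qquad\sum_k|\beta_k|\le\Lambda. \tag{8}
$$

Write $\xi=z+\zeta$, with $z\in E$ and $\zeta\in E^\perp$. For fixed $z$, the network is

$$
F^z(\zeta)={\rm const}+\sum_k\beta_k\,\sigma(\langle v_k,\zeta\rangle-c_k(z)).
$$

Let $V=V(z)$ be its variance in $\zeta$. For $m\ge1$, its degree-$m$ component is $F^z_m=\sum_k\beta_k\mu_{k,m}H_m(\langle v_k,\cdot\rangle)$, where $\sum_{m\ge1}\mu_{k,m}^2\le1$. All estimates below are uniform in $z$.

**Step 2: Truncating the Hermite expansion.** Define ${\rm dist}(k,l)=\min_\pm\|v_k\pm v_l\|$. For each integer $m\ge m_0=\lceil2\log^2N\rceil$, form the graph that joins $k$ and $l$ when ${\rm dist}(k,l)\le\log N/\sqrt m$. These graphs decrease with $m$.

Let $m_k$ be the least $m\ge m_0$ at which the component of $k$ has at most two vertices, with $m_k=\infty$ if there is none. When $m_k<\infty$, call that component an *atom*. The atoms are disjoint, and the members of an atom $a$ share a common value $m_a$. No edge leaves $a$ for $m\ge m_a$. None of this depends on $z$.

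If $k$ and $l$ are not joined at level $m$, then $|\langle v_k,v_l\rangle|^m\le e^{-\log^2N/2}$. By (i) and (8), the sum of the absolute values of all such cross terms, over all degrees, is negligible. Writing $\tau_a$ for the Hermite tail of the sum of the neurons in $a$, we obtain

$$
\sum_a\tau_a(m_a)\le V+\text{negligible}. \tag{9}
$$

A neuron with $|c_k(z)|>\log N$ is at negligible $L^2$ distance from an affine function. Lemma 6.2(b), with $c_*=\log N$, therefore gives

$$
\tau_a(Rm_a)\le CR^{-1/2}\tau_a(m_a)+\text{negligible}. \tag{10}
$$

Put $D_k=\min(Rm_k,D_*)$. Let $F^{\rm low}$ keep the constant and the degrees $m<D_k$ of each neuron $k$, and let $F^{\rm high}=F^z-F^{\rm low}$.

In degrees $m<D_*$, only the atoms with $Rm_a\le m$ contribute to $F^{\rm high}$. By near orthogonality, (9) and (10), their total squared norm is at most $CR^{-1/2}V+\text{negligible}$.

In degrees $m\ge D_*$, we use (8). It says that the matrix $(|\beta_k\beta_l|^{1/2}\langle v_k,v_l\rangle)_{k,l}$ is at most $\lambda I$. This bound is preserved by entrywise multiplication with a correlation matrix, so $\|F^z_m\|^2\le\lambda\sum_k|\beta_k|\mu_{k,m}^2$. By Lemma 6.2(a), these degrees contribute at most $C\lambda\Lambda D_*^{-3/2}=CR^{-1/2}$. Altogether,

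$$
\|F^{\rm high}\|^2\le CR^{-1/2}(V+1). \tag{11}
$$

**Step 3: Choosing the noise.** Let $\Sigma$ be block diagonal, with

$$
\Sigma=N^{-10}I\ \text{ on }E,\qquad\Sigma=R^{-1}\Big(I+\sum_kD_kv_kv_k^\top\Big)^{-1}\ \text{ on }E^\perp .
$$

Work in an eigenbasis of $\Sigma$ on $E^\perp$, with eigenvalues $\Sigma_j\le1/R$. Give the product Hermite polynomial with multi-index $\mathbf m$ the energy $\mathcal E(\mathbf m)=\sum_j\mathbf m_j\Sigma_j$. For any $g$ with Hermite coefficients $\hat g_{\mathbf m}$,

$$
\mathbb E(g(\zeta)-g(\zeta'))^2=2\sum_{\mathbf m}\hat g_{\mathbf m}^2\Big(1-\prod_j(1-\Sigma_j)^{\mathbf m_j/2}\Big)\le2\sum_{\mathbf m}\hat g_{\mathbf m}^2\min(1,\mathcal E(\mathbf m)).
$$

Let $\Pi$ project onto the energies at most $R^{-1}\log^2N$. We have $Rv_k^\top\Sigma v_k\le1/D_k$. So for $m\le D_k$, under the multinomial law in (ii),

$$
\mathbb E\,e^{R\mathcal E}=\Big(\sum_jv_{k,j}^2e^{R\Sigma_j}\Big)^m\le(1+2Rv_k^\top\Sigma v_k)^m\le e^2 .
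$$

By Markov's inequality, $\|(I-\Pi)H_m(\langle v_k,\cdot\rangle)\|$ is negligible. By the triangle inequality, so is $\|(I-\Pi)F^{\rm low}\|$. This argument is unaffected by cancellations among the neurons. With (11), we conclude that

$$
\mathbb E\big(F^z(\zeta)-F^z(\zeta')\big)^2\le\frac{2\log^2N}{R}\,V+2\|(I-\Pi)F^z\|^2\le CK^{-8}(V+1). \tag{12}
$$

**Step 4: From values to signs.** The function $F$ is $\Lambda$-Lipschitz, $\Lambda\le N^2$, and $\mathbb E\|z-z'\|^2\le2N^{-9}$. So replacing $z'$ by $z$ changes $F(\xi')$ by at most $1/4$, except with probability $CN^{-5}$. Outside that exception, the event in (4) implies

$$
|F^z(\zeta)-F^z(\zeta')|\ \ge\ |F^z(\zeta)|/2\ \ge\ 1/4 . \tag{13}
$$

Condition on $z$. If $V\le K^7$, then (12) bounds the probability of (13) by $C/K$.

If $V>K^7$, then (13) requires either $|F^z(\zeta)-F^z(\zeta')|\ge\sqrt V/K$ or $|F^z(\zeta)|\le2\sqrt V/K$. The first event has probability at most $CK^{-6}$ by (12). By Lemma 6.1 and (8), the second has probability at most

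$$
\mathbb P\big(|G|\le3\sqrt V/K\big)+\frac{C\lambda^2\log N}{V/K^2}\le\frac{C\log N}{K}.
$$

This proves (4).

**Step 5: The determinant.** Order the neurons so that $D_k$ is nonincreasing, and put $A_k=I+\sum_{l<k}D_lv_lv_l^\top$. Then

$$
\det\Big(I+\sum_kD_kv_kv_k^\top\Big)=\prod_k\big(1+D_kv_k^\top A_k^{-1}v_k\big). \tag{14}
$$

Let $r_k=3\log N\sqrt{R/D_k}$. If $m_0<m_k<\infty$, the component of $k$ at level $m_k-1$ has at least three vertices. Two of them, other than $k$, are within two edges of $k$, and hence within distance $r_k$. The same holds when $m_k=\infty$, by taking a large level.

Call $k$ a *leader* if $m_k>m_0$ and no $l<k$ has ${\rm dist}(k,l)\le2r_k$. Since $r_k$ is nondecreasing, the balls of radius $r_k$ around the leaders are disjoint. Each contains three neurons, so there are at most $N/3$ leaders.

We now bound the factors in (14).

- A leader contributes at most $1+D_*$.
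- A neuron with $m_k=m_0$ contributes at most $1+Rm_0$.
- Any other neuron has some $l<k$ within distance $2r_k$. Since $A_k\succeq I+D_lv_lv_l^\top$, it contributes at most $1+2D_k/D_l+8D_kr_k^2\le3+72R\log^2N$.

Including the factor $R^{-1}$ and the block on $E$, we find

$$
\log\det\Sigma^{-1}\le\frac N3\log(1+D_*)+CN\log R+\frac{20N\log N}{K}.
$$

This is (3). ∎

### 7.2 Proof of Theorem 3.2(a)

We may assume $p_*<p\le1$. Fix a small $\nu>0$.

**Step 1: Discretization.** Every $f\in\mathcal G^{N,\Lambda}$ has the form $F(U^\top x)$, where $U\in\mathbb R^{d\times N}$ has orthonormal columns and $F$ is a network on $\mathbb R^N$ in the same class. By homogeneity we take $b_k=\pm1$.

The volume bound gives a set $\mathcal N_1$ of such networks $F$ and a set $\mathcal N_2$ of such matrices $U$, with

$$
\log|\mathcal N_1|\le CN^2\log N=o(n),\qquad\log|\mathcal N_2|\le CNd\log N=O(n).
$$

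They can be chosen so that each $f$ has an approximant $\tilde f=F(U^\top\cdot)$, with $(F,U)\in\mathcal N_1\times\mathcal N_2$, the same signs $b_k$, and $\sum_k(\|w_k-\tilde w_k\|+|c_k-\tilde c_k|)\le1/N$.

W.h.p. the data matrix has operator norm at most $2\sqrt n$. In that case $\sum_i(f(x_i)-\tilde f(x_i))^2\le4n/N^2$. Thus ${\rm Acc}(f)\ge p$ implies

$$
\#\{i:\ y_iF(U^\top x_i)\ge1/2\}\ge(p-o(1))n. \tag{15}
$$

**Step 2: Few samples are unstable.** For $F\in\mathcal N_1$, take $\Sigma$ from Theorem 3.3. Let $\chi_F(\xi)\in[0,1]$ be the conditional probability of the event in (4), given $\xi$.

Since $\mathbb E\chi_F\le N^{-\nu/2}$, convexity gives $\mathbb E\,N^{\nu\chi_F/2}\le2$. Hence, for fixed $F$, $U$ and $\varepsilon>0$,

$$
\mathbb P\Big(\sum_i\chi_F(U^\top x_i)\ge\varepsilon n\Big)\le2^nN^{-\nu\varepsilon n/2}.
$$

There are only $e^{O(n)}$ pairs $(F,U)$. So w.h.p. $\sum_i\chi_F(U^\top x_i)=o(n)$, uniformly over them.

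**Step 3: Perturbing the weights.** Let $\mu_0$ be the law of a matrix $G\in\mathbb R^{d\times N}$ with independent $\mathsf N(0,1/d)$ entries. Let $\mu$ be the law of

$$
\widetilde U=U(I-\Sigma)^{1/2}+G\,\Sigma^{1/2}.
$$

Since $U^\top U=I$, the formula for Gaussian relative entropy and (3) give

$$
{\rm KL}(\mu\|\mu_0)=\frac d2\log\det\Sigma^{-1}\le\Big(\frac\theta9+C\nu\Big)Nd\log N. \tag{16}
$$

Given $x_i$, the vector $\widetilde U^\top x_i$ has the law of $\xi'$ given $\xi=U^\top x_i$, except that $Z$ is multiplied by $\|x_i\|/\sqrt d$. This changes the law by at most $C\sqrt N\,|\,\|x_i\|^2/d-1|$ in total variation. The average of these errors tends to zero in probability, because $N/d\to0$.

Let $T_F(\widetilde U)=\#\{i:y_iF(\widetilde U^\top x_i)>0\}$. By Step 2, (15) implies $\mathbb E_\mu T_F\ge(p-o(1))n$.

**Step 4: Using the randomness of the labels.** Fix $t>0$. For fixed $F$, $\widetilde U$ and inputs, $\mathbb E_ye^{tT_F}\le((1+e^t)/2)^n$. By Markov's inequality, w.h.p.

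$$
\max_{F\in\mathcal N_1}\log\mathbb E_{\mu_0}e^{tT_F}\le n\log\frac{1+e^t}2+o(n).
$$

The variational formula for relative entropy gives $t\,\mathbb E_\mu T_F\le{\rm KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^{tT_F}$. So w.h.p., the existence of $f$ with ${\rm Acc}(f)\ge p$ implies

$$
tp-\log\frac{1+e^t}2\le\frac{(\theta/9+C\nu)\log2}{\alpha}+o(1).
$$

The supremum of the left side over $t$ is $(1-\mathsf h(p))\log2$, and $1-\mathsf h(p)>\theta/(9\alpha)$. The inequality therefore fails for a suitable $t$ and a small enough $\nu$. ∎

## 8 Memorization by narrow bumps: Proof of Theorem 3.2(b) and (c)

Fix $p\in(1/2,1]$ with $\alpha(1-\mathsf h(p))<\theta/9$. We construct $f\in\mathcal G_0^{N,\Lambda}$ with ${\rm Acc}(f)\ge p-o(1)$, and with ${\rm Acc}(f)=1$ when $p=1$. This proves both parts. Constants may now depend on a small fixed $\nu>0$.

### 8.1 The codebook

Let $M$ be the largest even integer not exceeding $(1-\nu)N/3$, and let $M'=\lfloor\nu N/4\rfloor$. Split the input into independent blocks,

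$$
x=(u,z,\tilde u,\tilde z)\in\mathbb R^M\times\mathbb R^{d_1}\times\mathbb R^{M'}\times\mathbb R^{d_2},\qquad d_2=\lfloor\nu d\rfloor .
$$

Then $d_1=(1-\nu-o(1))d$. The blocks $\tilde u$ and $\tilde z$ are reserved for Section 8.3. Set

$$
\epsilon=N^{-\theta/3+\nu},\qquad\varrho=N^\nu\epsilon,\qquad Q=\lceil(N^\nu\varrho)^{-d_1}\rceil,\qquad\kappa=N^{-\nu/64}.
$$

For small $\nu$ and large $N$,

$$
n\,(1-\mathsf h(p))\log2\le M\log Q. \tag{17}
$$

The codebook $\mathcal C$ consists of $M$ lists, each containing $Q$ independent uniform unit vectors in $\mathbb R^{d_1}$. A *word* $W=(w_1,\dots,w_M)$ selects one vector from each list. We call it

- *regular* if $\|W^\top W-I\|_{\rm op}\le1/2$;
- *isolated* if $1-\langle w_j,w\rangle^2\ge\varrho^2$ for every $j$ and every codebook vector $w$ other than $w_j$.

A uniformly chosen word is regular w.h.p., since $M/d_1\to0$. It fails to be isolated with probability at most $M^2Q\varrho^{d_1-1}=o(1)$.

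Let $\phi(t,u)$ be the bump (1), and let $v={\rm Var}\,\phi\asymp\epsilon^3$ be its variance under independent standard Gaussian arguments. For $S\subseteq[M]$, define

$$
g_{W,S}(x)=\frac1{\sqrt{Mv}}\sum_{j\in S}(-1)^j\big(\phi(\langle w_j,z\rangle,u_j)-\mathbb E\phi\big),\qquad g_W=g_{W,[M]} .
$$

Since $M$ is even, $g_W$ is a network with $3M$ neurons and no biases. Each of its neurons satisfies

$$
|b_k|\|w_k\|\le CN^{(\theta-1)/2-3\nu/2}. \tag{18}
$$

**Lemma 8.1.** *Fix $\mathcal C$. Let $W$ be regular and isolated, let $W'$ be regular, and suppose they agree exactly on $S$. Put $q=|S|/M$ and*

$$
Y=(g_{W,S},\,g_{W,S^c},\,g_{W',S^c})(x),\qquad Y_0\sim\mathsf N(0,{\rm diag}(q,1-q,1-q)).
$$

*If $\psi$ is $1$-Lipschitz and $|\psi|\le1$, then $|\mathbb E\psi(Y)-\mathbb E\psi(Y_0)|\le C\kappa^4$. The same bound holds for the first two coordinates and any $S$, without reference to $W'$.*

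*Proof.* Take two distinct bumps occurring in $Y$, with list indices $j,l$, and let $r$ be the inner product of their directions. Regularity and isolation give $1-r^2\ge\varrho^2$. We claim that

$$
|{\rm Cov}|\le C\epsilon^4\varrho^{-1}\,(r^2+\mathbf 1_{j=l}).
$$

Indeed, $\int\phi(t,u)\,dt=\epsilon^2u^2$, and the joint density of the two preactivations is at most $(1-r^2)^{-1/2}$. This gives $|{\rm Cov}|\le C\epsilon^4(1-r^2)^{-1/2}$, which suffices if $j=l$ or $|r|>1/2$. If $j\ne l$, the covariance is a power series in $r^2$ with nonnegative coefficients and no constant term, because $\phi$ is even in $t$. For $|r|\le1/2$ it is therefore at most $4r^2$ times its value at $r=1/2$.

By regularity, the sum of $r^2$ over all pairs is $O(M)$. So the covariance matrices of $Y$ and $Y_0$ differ by $O(\epsilon/\varrho)=O(N^{-\nu})$.

For each unit $\omega\in\mathbb R^3$, Lemma 6.1 applies to $\langle\omega,Y\rangle$ with $\lambda\le CN^{-3\nu/2}$. Here we use regularity, (18) and $\theta\le1$. Hence the characteristic functions of $Y$ and $Y_0$ differ by at most $C\|\omega\|N^{-\nu/2}$ at every $\omega\in\mathbb R^3$.

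Finally, cut $\psi$ off smoothly outside a ball of radius $T$, and convolve it with a Gaussian of standard deviation $1/T$. These operations change the expectations by $O(1/T)$. Fourier inversion bounds the remaining difference by $CT^7N^{-\nu/2}$. Take $T=N^{\nu/16}=\kappa^{-4}$. ∎

### 8.2 Fitting a fraction $p$ of the labels

Write ${\rm clip}_T$ for projection onto $[-T,T]$, and define

$$
\ell(t)=1+(1-\kappa)(2p-1)\,{\rm clip}_1(t/\kappa).
$$

Both $\ell$ and the functions $\ell_q$ of (iv) take values in $[\kappa,2]$ and are $\kappa^{-1}$-Lipschitz. Moreover $\ell(t)+\ell(-t)=2$. By this symmetry, $\mathbb E(\ell\log\ell)(Z)\le(1-\mathsf h(p))\log2$.

Consider a *planted* law $\mathbb P_1$. Draw $\mathcal C$ and the inputs $X$ as before, and choose a uniform word $W$. Then draw the labels independently, with probabilities $\frac12\ell(y_ig_W(x_i))$. Put

$$
\mathcal L=Q^{-M}\sum_{W'\text{ regular}}\ \prod_{i\le n}\ell(y_ig_{W'}(x_i)).
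$$

For any set $\mathcal Y$ of label vectors,

$$
\mathbb P_1(y\in\mathcal Y,\ W\text{ regular}\mid\mathcal C,X)=2^{-n}\sum_{y\in\mathcal Y}\mathcal L. \tag{19}
$$

**Step 1: The likelihood ratio is small.** Condition on $\mathcal C$ and on a regular isolated $W$. Write $\mathcal L=\sum_S\mathcal L_S$, according to the set $S$ on which $W'$ agrees with $W$. With $q=|S|/M$, let

$$
T_S=\prod_{i\le n}\ell_q(y_ig_{W,S}(x_i)).
$$

Apply Lemma 8.1 to the functions

$$
(a,b,c)\mapsto\frac{\ell(a+b)\,\ell(a+c)}{\ell_q(a)},\qquad(a,b)\mapsto\ell(a+b)\log\ell_q(a),
$$

and to their reflections through the origin. Their sup norms and Lipschitz constants are $O(\kappa^{-3})$. Under $Y_0$, the first has mean $1$. By (iv), the second has mean at most $q(1-\maths f h(p))\log 2$, where the factor after $q$ is the bound on $\mathbb E(\ell\log\ell)(Z)$ above. Thus, by (17),

$$
\mathbb E_1[\mathcal L_S/T_S]\le Q^{-|S|}(1+C\kappa)^n,\qquad\mathbb E_1\log T_S\le|S|\log Q+C\kappa n .
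$$

Apply Markov's inequality to the first quantity. Apply Hoeffding's inequality to the second, whose summands are $O(\log N)$. Since $\kappa^2n/\log^2N\gg M$, we can take a union bound over $S$. We obtain

$$
\mathcal L\le e^{C\kappa n}\qquad\text{w.h.p. under }\mathbb P_1. \tag{20}
$$

**Step 2: The planted word is good.** Put $\gamma=\kappa^{1/8}$. W.h.p. under $\mathbb P_1$,

$$
\#\{i:\ y_ig_W(x_i)>0\}\ge(p-C\kappa)n, \tag{21}
$$

$$
\#\{i:\ |g_W(x_i)|<\gamma\}\le C\gamma n,\qquad\max_i|g_W(x_i)|\le\log^2N. \tag{22}
$$

Indeed, Lemma 8.1 gives $\mathbb P(|g_W(x)|<t)\le Ct$ for $t\ge\kappa$. The two counts then follow from Hoeffding's inequality.

For the maximum, condition instead on $z_i$, whose norm is w.h.p. at least $\sqrt{d_1}/2$ for all $i$. The $M$ bumps at $x_i$ are then independent and identically distributed, with variance $O(\epsilon^3)$. The alternating signs center their sum. After the negligible truncation $|u_{ij}|\le\log N$, each normalized term is at most $C\log N/\sqrt{N\epsilon}\le1$. Bernstein's inequality and a union bound over $i$ finish the argument.

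**Step 3: Returning to random labels.** Let $\mathcal Y=\mathcal Y(\mathcal C,X)$ be the set of label vectors for which some word satisfies (21) and (22). Apply (19) to the part of $\mathcal Y$ on which (20) holds. This shows that, w.h.p. over $(\mathcal C,X)$,

$$
2^{-n}|\mathcal Y|\ge\tfrac12e^{-C\kappa n}.
$$

By the bounded differences inequality, a uniform label vector is w.h.p. within Hamming distance $C\sqrt\kappa\,n$ of $\mathcal Y$. Condition (22) does not involve the labels. So under the original law, w.h.p. some word $W$ satisfies (22) and

$$
\#\{i:\ y_ig_W(x_i)>0\}\ge(p-C\sqrt\kappa)n. \tag{23}
$$

Set $f_0=3g_W/\gamma$. It has margin at least $3$ on $(p-C\gamma)n$ points. Since $1/\gamma=N^{\nu/512}$ and $\Lambda/N=N^{(\theta-1)/2+o(1)}$, (18) shows that $f_0\in\mathcal G_0^{N,\Lambda}$. This proves part (b).

### 8.3 Correcting the remaining labels

Now let $p=1$, and define the deficits $\Delta_i=(3-y_if_0(x_i))_+$. By (22) and (23),

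$$
\max_i\Delta_i\le N^\nu,\qquad\|\Delta\|^2\le C\gamma n+C\sqrt\kappa\,\gamma^{-2}n\log^4N\le C\gamma n .
$$

The deficits and the labels are independent of the reserved coordinates, so we condition on them. Define

$$
a_k=\frac1{d_2}\sum_{j\le n}y_j\Delta_j\,{\rm sign}(\tilde u_{jk})\,\tilde z_j,
$$

$$
f_1(x)=\frac1{M'}\sum_{k\le M'}\Big(\big|\sqrt N\tilde u_k+\langle a_k,\tilde z\rangle\big|-\big|\sqrt N\tilde u_k-\langle a_k,\tilde z\rangle\big|\Big).
$$

As $|t|=\sigma(t)+\sigma(-t)$, this network has $4M'$ neurons. W.h.p. $\|a_k\|\le2\|\Delta\|/\sqrt{d_2}\le\sqrt N$ for all $k$. Each neuron then has $|b|\|w\|\le CN^{-1/2}\le\Lambda/N$. Since $3M+4M'\le N$, we have $f_0+f_1\in\mathcal G_0^{N,\Lambda}$.

Condition also on the vectors $\tilde z_i$. W.h.p., uniformly over $i\ne j$,

$$
\|\tilde z_i\|^2=(1+o(1))d_2,\qquad|\langle\tilde z_i,\tilde z_j\rangle|\le C\sqrt{d_2\log N}.
$$

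At the $i$-th sample,

$$
y_if_1(x_i)=\frac2{M'}\sum_{k\le M'}{\rm clip}_{\sqrt N|\tilde u_{ik}|}\big(\Delta_i'+\zeta_{ik}\big),\qquad\Delta_i'=\Delta_i\|\tilde z_i\|^2/d_2 .
$$

Here $\zeta_{ik}$ collects the terms with $j\ne i$. It is a Rademacher sum, independent of $\tilde u_{ik}$, with variance at most $C\|\Delta\|^2\log N/d_2\le N^{1-c}$. For fixed $i$, the summands are independent over $k$.

By symmetry, the mean of a summand vanishes when $\Delta_i'=0$. Its derivative in $\Delta_i'$ is $\mathbb P(|\Delta_i'+\zeta_{ik}|<\sqrt N|\tilde u_{ik}|)$, which is $1-o(1)$ uniformly for $0\le\Delta_i'\le2N^\nu$. Hence $\mathbb E\,y_if_1(x_i)\ge\Delta_i$.

Each summand has subgaussian norm at most $N^{1/2-c}$. Therefore

$$
\mathbb P\big(y_if_1(x_i)<\Delta_i-1\big)\le e^{-cN^{c}} .
$$

By a union bound, w.h.p. $y_i(f_0+f_1)(x_i)\ge2$ for every $i$. This proves part (c). ∎

## 9 Conclusions

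The logarithm in the capacity bound of [MZ22] is real. With constant weight bound and margin, a two-layer ReLU network stores $(\frac19+o(1))\log_2N$ random labels per parameter, while its NT model stores a bounded number. One factor $1/3$ reflects the three neurons needed for a bump. The other reflects the variance $\epsilon^3$ of a bump of width $\epsilon$.

Three questions remain open.

1. **Larger weights.** For $\theta>1$, a single neuron can exceed the margin, and the error in Lemma 6.1 is too large for our argument. The heuristic of Section 2 suggests the constant $\min(\theta,3)/9$, because bumps narrower than $1/N$ no longer cover the data. We have not proved this.
2. **Wider networks.** Both proofs use $d\gg N$.
3. **Algorithms.** The lower bound shows existence through an exponentially large codebook. We do not know whether any efficient algorithm attains the logarithmic gain.
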